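# Distribution-Free Confidence Bands for Band-Limited Functions: The Best Rate over Regular Input Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how narrow, on average, a nonasymptotic simultaneous confidence band can be in the model of Horváth and Csáji. There, the square of a band-limited regression function is dominated by a multiple of a known input density, and the noises are i.i.d. with zero mean and finite variance. We require coverage in the whole model, and we evaluate the width at any regular noise distribution (e.g., Gaussian) and any function dominated with some slack. First, for moderately varying input densities, we find the optimal mean width up to constant factors, both with and without assuming that the noises are symmetric. Then we optimize over the input distribution. Let $r=(\sqrt{17}-1)/8\approx0.390$. In every dimension, if the input density is moderately varying, or if it is radially nonincreasing and admits a nonzero regression function, then the mean width of a distribution-free band cannot be $o(n^{-r}(\ln n)^{1/2-r})$. An explicit density and a band based on sign tests attain this order.

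**Keywords:** nonasymptotic confidence bands, lower bounds, Paley-Wiener spaces, sign tests, optimal design

**AMS subject classification:** 62G15, 62G08, 46E22

## 1 Introduction

Once a confidence band has guaranteed coverage, the next question is whether a narrower band could offer the same guarantee. We study this question in the model of Horváth and Csáji [1], and we also ask how much can be gained by choosing the input distribution well.

We observe $y_k=f_*(x_k)+\varepsilon_k$ for $k=1,\dots,n$, where $x_k\in\mathbb R^m$. A band $I$ assigns an interval $I(x)$ to each $x$. It is jointly measurable in $x$ and the sample, and it may be randomized. Its *reliability* $\nu(I)$ is the probability that $f_*(x)\in I(x)$ for almost all $x$. We fix a risk probability $\alpha\in(0,1)$. Let $\mathcal H$ be the Paley-Wiener space of real $\mathcal L^2$ functions with spectrum in $[-\eta,\eta]^m$. The assumptions of [1] can be stated as follows.

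**A1.** *The pairs $(x_k,y_k)$ are i.i.d., and the outputs have finite variance.*

**A2.** *The noises are independent of the inputs, their common law $Q$ has zero mean, and their joint law is invariant under a compact matrix group $\mathcal G$.*

**A3.** *The inputs have a known, everywhere positive density $h$.*

**A4.** *For a known $\rho>0$, we have $f_*\in\mathcal F\doteq\{f\in\mathcal H: f^2\le\rho h\}$.*

These are in force throughout. If $\mathcal G$ is the permutation group, invariance already follows from A1.

**Definition 1.** A band is *distribution-free* if $\nu(I)\ge1-\alpha$ for every regression function in $\mathcal F$ and every noise law with zero mean and finite variance. If $w(x)$ is the length of $I(x)$, taken to be zero for an empty interval, let
$$W_p(I)\doteq\mathbb E\Big[\Big(\int w^p\,h\Big)^{1/p}\Big],\qquad 1\le p<\infty .$$
We call $W_1$, the expected width at a random query input, the *mean width*.

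A *weight* is a nondecreasing function $M:[0,\infty)\to[1,\infty)$ with $\int_1^\infty u^{-2}\ln M(u)\,du<\infty$. We use two further conditions where indicated.

**A5.** *The density is moderately varying: for some weight $M$, we have $h(x)\le M(|x-x'|)\,h(x')$ for all $x,x'$.*

**A6.** *We have $\sup f_*^2/h<\rho$. Moreover, $Q$ has a positive continuous density $q$, and for some $J$ and all $|t|\le1$, we have $\int q(u-t)^2/q(u)\,du\le1+Jt^2$.*

A5 implies that $h$ is bounded. It covers Student densities and those proportional to $\exp(-|x|^\zeta)$ with $0<\zeta<1$. A6 only describes the instance at which the width is evaluated; coverage never relies on it. Its noise condition holds for Gaussian and Laplace laws and their finite mixtures, which may be skewed.

Put $L\doteq\ln(e+1/h)$ and $\sigma\doteq\sqrt{L/h}$, and define $a_n$, $\gamma_n$ and $\delta_n>0$ by
$$a_n\doteq\min\Big\{\sqrt h,\frac{\sigma}{\sqrt n}\Big\},\qquad \gamma_n\doteq\int a_nh,\qquad \int\big(\delta_n-\sqrt h\big)_+^2\,h=\frac1n. \tag{1}$$
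The last equation has a unique solution, and $\delta_n\downarrow0$.

Under A5 and A6, the optimal mean width has order $\gamma_n$ if the noises are known to be symmetric (Theorem 1). For distribution-free bands it has order $\gamma_n+\delta_n$ (Theorem 2). Light input tails make $\gamma_n$ small, while heavy tails make $\delta_n$ small. Theorem 3 finds the best compromise, including the power of the logarithm, for every $W_p$.

The closest works are [1–5]. Coverage was proved for symmetric noises in [2], for group-invariant noises in [3], and for general known input densities in [1]. The norm bounds were refined in [4], and strong uniform consistency was established in [5]. We know of no earlier lower bound on the width in this model. Ours apply to every construction with the stated coverage, including the permutation-based bands of [1]. Lower bounds for bands over smoothness classes on a bounded interval can be found in [6, 7]. Borrowed tools are credited where they are used.

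Constants $c,C>0$ may depend on $m,\eta,\rho,\alpha,p,h,f_*,Q$ and the weight in use, but not on $n$ or on the band. We write $\asymp$ for equality up to such constants.

## 2 Symmetric Noises

The easier case is the one where $Q$ is known to be symmetric. The lemmas of this section do not need symmetry, and we will reuse them later. The first provides a rapidly decaying bump, by Ingham's product construction [8].

**Lemma 1.** *For every weight $M$, there is $K\in\mathcal H$ with the following properties.*

*(i) $0\le K\le K(0)=1$ and $K(x)\le C\psi(x)/M(|x|)$, where $\psi(x)\doteq(1+|x|)^{-m-1}$.*

*(ii) For some $r_0\in(0,1/2)$ and $c_0>0$, we have $K(x)-K(x')\ge c_0$ whenever $|x|\le r_0$ and $|x'|\ge1/2$.*

*(iii) $|\nabla v|\le C\,(|v|*K)$ whenever $v$ is the sum of a constant and a function in $\mathcal H$.*

*Proof.* Let $\omega(u)=\ln M(\sqrt m\,u)+(m+1)\ln(1+\sqrt m\,u)$ and $n_i=\lceil\omega(2^{i+1})\rceil$. As $M$ is a weight, there is $i_0$ with $2e\sum_{i\ge i_0}n_i2^{-i}\le\eta$. The product
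$$\varphi(u)=\prod_{i\ge i_0}\Big(\frac{\sin(e2^{-i}u)}{e2^{-i}u}\Big)^{2n_i}$$
is the characteristic function of a sum of independent uniform variables, and this sum lies in $[-\eta,\eta]$. For $i\ge i_0$ and $2^i\le|u|<2^{i+1}$, the $i$th factor gives $\varphi(u)\le e^{-\omega(|u|)}$.

Let $K(x)$ be the product of $\varphi$ over the coordinates of $x$. Then (i) holds. Since $K$ is continuous, vanishes at infinity and equals one only at the origin, (ii) holds as well.

For (iii), the function $u\mapsto v(u)K(x-u)$ has spectrum in $[-2\eta,2\eta]^m$. Its $\mathcal L^1$ norm is $(|v|*K)(x)$, and its gradient at $u=x$ is $\nabla v(x)$, since $\nabla K(0)=0$. Fourier inversion gives the claim. □

Let $\mathbb P_g$ be the law of the sample when $y_k=f_*(x_k)+g(x_k)+\varepsilon_k$, and let $\Lambda_g=d\mathbb P_g/d\mathbb P_0$. Any auxiliary randomness is regarded as part of the sample. Under A6, the Cauchy-Schwarz inequality and the bound $\mathrm{KL}\le\chi^2$ give
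$$\mathbb E_0[\Lambda_g\Lambda_{g'}]\le\exp\Big(nJ\int|gg'|h\Big),\qquad \mathrm{KL}(\mathbb P_g\|\mathbb P_{g'})\le nJ\int(g-g')^2h. \tag{2}$$
The first bound requires $|g|,|g'|\le1$, and the second requires $|g-g'|\le1$.

Now consider a finite set $S\subset\mathbb Z^m$ near which the density is about $t^2$, in the sense that
$$t^2/M(|x-z|)\le h(x)\le t^2M(|x-z|)\qquad\text{for all }z\in S,\ x\in\mathbb R^m. \tag{3}$$
We show that a band must be wide near a fixed fraction of these points. The proof combines the second-moment method for sparse mixtures [9] with a counting argument.

**Lemma 2.** *Assume A6, and let $I$ have reliability at least $1-\alpha$ for all regression functions in $\mathcal F$ under the single noise law $Q$. There is $N_0\ge2$, depending only on $\alpha$, such that if (3) holds for a weight $M$, with $0<t\le1$ and $N=|S|\ge N_0$, then*
$$\mathbb E\int_{U(S)}wh\ge c\,Nt^2\,\bar a,\qquad W_p(I)\ge c\,(Nt^2)^{1/p}\,\bar a .$$
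*Here $\bar a\doteq\min\{t,\,t^{-1}\sqrt{(\ln N)/n}\}$, $U(S)\doteq\{x:\operatorname{dist}(x,S)<1/2\}$, and $c$ does not depend on $S$ or $t$.*

*Proof.* Let $a=\epsilon\bar a$, $K_z=K(\cdot-z)$, and $g_\theta=a\sum_{z\in\theta}K_z$ for $\theta\subseteq S$. By (3) and Lemma 1(i),
$$tK_z\le C\sqrt h\,\psi(\cdot-z),\qquad \sqrt h\,K_z\le Ct\,\psi(\cdot-z).$$
Hence $0\le g_\theta\le C\epsilon\min\{1,\sqrt h\}$. Let $\mu$ be the probability distribution on $\mathbb Z^m$ proportional to $\psi*\psi$, and put $\beta=(1-\alpha)/16$. For a sufficiently small constant $\epsilon$, we have $f_*+g_\theta\in\mathcal F$, $g_\theta\le1$, and
$$nJa^2\int K_zK_{z'}h\le\beta\,\mu(z-z')\ln N\qquad(z,z'\in S). \tag{4}$$

Let $\theta$ contain each point of $S$ independently with probability $\pi=N^{-3/4}$, and let $\theta'$ be an independent copy. For $u\in\mathbb Z^m$, the variable $|\theta\cap(\theta'+u)|$ is binomial, with at most $N$ trials and success probability $\pi^2$. By (2), (4) and Jensen's inequality,
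$$\mathbb E_0\big[(\mathbb E_\theta\Lambda_{g_\theta})^2\big]\le\sum_u\mu(u)\,\mathbb E\,N^{\beta|\theta\cap(\theta'+u)|}\le(1+\pi^2N^\beta)^N\le\exp(N^{-1/4}).$$
So the mixture $\mathbb E_\theta\mathbb P_{g_\theta}$ is within $o(1)$ of $\mathbb P_0$ in total variation. In this proof, $o(1)$ denotes a function of $N$ alone that tends to zero.

Let $V_\theta$ be the event that the band covers $f_*+g_\theta$ almost everywhere. Let $D_z$ be the event that $w<c_0a$ on a subset of positive measure of the ball $B(z,r_0)$. For distinct $z,z'\in\theta$, Lemma 1(ii) gives
$$g_{\theta\setminus\{z'\}}-g_{\theta\setminus\{z\}}=a(K_z-K_{z'})\ge c_0a\quad\text{on }B(z,r_0).$$
Thus, for fixed $\theta$, the events $V_{\theta\setminus\{z\}}\cap D_z$, $z\in\theta$, are disjoint, and
$$\sum_{z\in\theta}\mathbb P_{g_\theta}\big(V_{\theta\setminus\{z\}}\cap D_z\big)\le1. \tag{5}$$

Draw $z$ uniformly from $S$, independently of $\theta$. Let $\mathbb P^-$ and $\mathbb P^+$ be the joint laws of $z$, $\theta\setminus\{z\}$ and a sample generated with $g_{\theta\setminus\{z\}}$ and $g_{\theta\cup\{z\}}$, respectively. Put $E=V_{\theta\setminus\{z\}}\cap D_z$. Averaging (5) over $\theta$ gives $\pi N\,\mathbb P^+(E)\le1$, that is, $\mathbb P^+(E)\le N^{-1/4}$. By the data processing inequality, (2) and (4),
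$$\mathbb P^-(E)\ln\frac1{\mathbb P^+(E)}\le\mathrm{KL}(\mathbb P^-\|\mathbb P^+)+\ln2\le\beta\ln N+\ln2 .$$
Therefore $\mathbb P^-(E)\le4\beta+o(1)$, and the reliability of $I$ gives $\mathbb P^-(D_z)\le\alpha+4\beta+o(1)$.

Generating the sample with $g_\theta$ instead changes this probability by at most $\pi$. The sample is then independent of $z$ and follows the mixture. Hence, for $N\ge N_0$,
$$\frac1N\sum_{z\in S}\mathbb P_0(D_z)\le\alpha+4\beta+o(1)\le\frac{1+\alpha}2 .$$
Outside $D_z$, we have $\int_{B(z,r_0)}wh\ge c\,at^2$, which proves the first claim. The second follows from Hölder's inequality, as $\int_{U(S)}h\le CNt^2$. □

For the upper bound we invert local sign tests, an approach used for shape-restricted curves in [10]. Take a set $A\subseteq\mathbb R^m$ and a risk $\alpha_A\in(0,1)$. Let $n_A$ be the number of inputs in $A$, and put $P_A=\int_Ah$ and $\ell_A=\ln(2/\alpha_A)$. A function $F$ *passes on* $A$ if, for both signs,
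$$\#\{k:x_k\in A,\ \pm(y_k-F(x_k))>0\}\le n_A/2+\sqrt{n_A\ell_A/2}. \tag{6}$$
Let $b_*$ be a median of $Q$, and let $F_*=f_*+b_*$. By Hoeffding's inequality, conditionally on the inputs, $F_*$ fails on $A$ with probability at most $\alpha_A$, whatever $Q$ is.

We partition $\mathbb R^m$ into a grid of cubes of side $\Delta$, and give the cube $A$ the risk $\alpha_A=\alpha P_A/2$. These risks sum to $\alpha/2$.

**Lemma 3.** *Assume A5 and A6. There are constants $C_1$ and $\Delta$, the latter depending only on $M,\eta,m$, such that the following hold for all $u\ge1$.*

*(a) Let $A$ be any measurable set with $t_A\doteq C_1\sqrt{u\ell_A/(nP_A)}\le1$. With probability at least $1-3(\alpha_A/2)^u$, every $F$ that passes on $A$ satisfies $\inf_A(F-F_*)\le t_A$ and $\sup_A(F-F_*)\ge-t_A$.*

*(b) Fix $B\ge0$. With probability at least $1-3\cdot4^{-u}$, every $F=f+b$ with $f\in\mathcal F$ and $|b-b_*|\le B$ that passes on all cubes satisfies $|F-F_*|\le C\sqrt{u/n}\,\sigma$ everywhere. Here $C$ may depend on $B$, but not on $u$.*

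*Proof.* (a) Let $\kappa$ be the minimum of $q$ on $[b_*-1,b_*+1]$, and take $C_1=3\max\{1,1/\kappa\}$. Then $nP_A\ge9u\ell_A$. By Chernoff's bound, $n_A\ge nP_A/2$ except with probability $e^{-u\ell_A}$. Given such inputs, Hoeffding's inequality shows that, except with probability $e^{-u\ell_A}$,
$$\#\{k:x_k\in A,\ \varepsilon_k\le b_*+t_A\}\ge n_A\big(\tfrac12+\kappa t_A\big)-\sqrt{n_Au\ell_A/2}\ge\frac{n_A}2+2\sqrt{n_Au\ell_A/2}.$$
On this event, every $F$ with $F-F_*>t_A$ throughout $A$ violates (6). The other sign is treated in the same way.

(b) Apply (a) to all cubes with $t_A\le1$. The exceptional probabilities sum to at most $3(\alpha/4)^u$. The function $v=F-F_*$ is continuous and bounded by $B+2\sqrt{\rho\sup h}$. So the closure of each cube contains a point where $|v|\le Ct_A$: this follows from the intermediate value theorem if $t_A\le1$, and from boundedness otherwise. By A5, we have $t_A\le C\sqrt{u/n}\,\sigma(x)$ for $x\in A$.

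We pass from these points to all points by an oscillation argument familiar from irregular sampling [11]. With $M=M(|x-x'|)$, A5 gives $L(x')\le L(x)+\ln M\le ML(x)$, and hence $\sigma(x')\le M\sigma(x)$. The number $V=\sup|v|/\sigma$ is finite. By Lemma 1(i) and (iii), $|\nabla v|\le C_2V\sigma$, where $C_2$ depends only on the weight, $\eta$ and $m$. For $\Delta\le1$, the mean value theorem on each cube yields
$$V\le C\sqrt{u/n}+\Delta\sqrt m\,M(\sqrt m)\,C_2V .$$
It remains to choose $\Delta$ so that the coefficient of $V$ on the right is at most $1/2$. □

Let $I^{\rm sym}(x)$ be the smallest closed interval containing $f(x)$ for all $f\in\mathcal F$ that pass on every cube. It is empty if there is no such $f$. Its endpoints are extrema over a Borel family in a separable space, so they are universally measurable.

We will also need the level sets
$$S_t\doteq\{z\in\mathbb Z^m:\ t/2<\min\{1,\sqrt{h(z)}\}\le t\},\qquad N_t\doteq|S_t|,\qquad t=1,\tfrac12,\tfrac14,\dots$$
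Under A5, they are finite, and they all satisfy (3) with one constant multiple of $M$.

**Theorem 1.** *Assume A5. For every $n$, every $f_*\in\mathcal F$ and every symmetric $Q$, we have $\nu(I^{\rm sym})\ge1-\alpha$. If A6 also holds, then $W_1(I^{\rm sym})\le C\gamma_n$. Conversely, under A5 and A6, whether or not $Q$ is symmetric, every band as in Lemma 2 satisfies $W_1(I)\ge c\gamma_n$.*

*Proof.* For symmetric $Q$ we may take $b_*=0$, and the union bound gives the coverage. By Lemma 3(b) and $w\le2\sqrt{\rho h}$, we have $w\le C\sqrt u\,a_n$ everywhere with probability at least $1-3\cdot4^{-u}$. Integrating this tail bound gives the upper estimate.

For the converse, apply Lemma 2 with $t=1$ to any fixed set of $N_0$ lattice points, for which (3) holds with a multiple of $M$. This gives $W_1(I)\ge cn^{-1/2}$. Next, comparing $h$ on unit cubes with its values at their centers, we get
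$$\gamma_n\le C\sum_tN_tt^2\min\big\{t,\ t^{-1}\sqrt{\ln(e/t)/n}\big\}.$$
The levels with $N_t<N_0+t^{-1/2}$ contribute at most $Cn^{-1/2}\sum_t\sqrt{t\ln(e/t)}\le CW_1(I)$. On the other levels, $\ln N_t\ge c\ln(e/t)$. The sets $U(S_t)$ are disjoint, so by Lemma 2 these levels also contribute at most $CW_1(I)$ in total. □

## 3 Non-Symmetric Noises

Without symmetry, the tests on the cubes locate $f_*$ only up to an additive constant. The zero mean of $Q$ cannot be used to certify this constant, for the reason discovered by Bahadur and Savage [12]. It has to be learned from remote inputs, where A4 forces $f_*$ to be small. In econometrics, this mechanism is known as identification at infinity [13].

**Lemma 4.** *Assume A6. Let $g\in\mathcal H$, $d\in\mathbb R$ and $B>0$ satisfy*
$$0\le g\le B\sqrt h,\qquad|g-d|\le B,\qquad n\int(g-d)^2h\le B^2 .$$
*Then every distribution-free band satisfies $W_1(I)\ge(c/B)\int gh$, where $c$ does not depend on $g$, $d$ or $B$.*

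*Proof.* First, the coverage guarantee extends to noise laws $Q'$ with finite variance and an arbitrary mean $\mu$. Indeed, mix $Q'$ with an atom of mass $\pi$ at $-(1-\pi)\mu/\pi$. The mixture has zero mean and finite variance, and the law of the sample changes by at most $n\pi$ in total variation. Now let $\pi\to0$.

Let $0\le\tau\le\tau_0=\epsilon/B$, where $\epsilon\le1$ is a small constant, so that $f_*+\tau g\in\mathcal F$. With this regression function and the noises $\varepsilon_k-\tau d$, the sample has law $\mathbb P_{\tau(g-d)}$. By (2), its total variation distance from $\mathbb P_0$ is at most $(e^{J\epsilon^2}-1)^{1/2}$, which we make at most $(1-\alpha)/2$. Thus, under $\mathbb P_0$, the band covers $f_*+\tau g$ almost everywhere with probability at least $(1-\alpha)/2$. Finally,
$$w(x)\ge g(x)\int_0^{\tau_0}\mathbb 1\{f_*(x)+\tau g(x)\in I(x)\}\,d\tau .$$
Integrating against $h$ and taking expectations proves the claim. □

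Under A5, a suitable $g$ is a smoothed plateau of height $t$. With $\bar K=K/\int K$, let
$$g_t\doteq\min\{t,\sqrt h\}*\bar K\in\mathcal H.$$
A5 and Lemma 1(i) give
$$c\min\{t,\sqrt h\}\le g_t\le\min\{t,C\sqrt h\}. \tag{7}$$
Moreover, $t-g_t=(t-\sqrt h)_+*\bar K$. Jensen's inequality and $h(x)\le M(|u|)h(x-u)$ yield
$$\int(t-g_t)^2h\le\int\bar K(u)M(|u|)\,du\,\int(t-\sqrt h)_+^2h\le C\int(t-\sqrt h)_+^2h. \tag{8}$$

To match the resulting lower bound, we add a single test, on the set $T=\{x:\sqrt{h(x)}\le\delta_n\}$, with risk $\alpha_T=\alpha/2$. We *accept* $f\in\mathcal F$ if, for some $b\in\mathbb R$, the function $f+b$ passes on $T$ and on all cubes. Let $I^*(x)$ be the smallest closed interval containing $f(x)$ for all accepted $f$. This band uses only the sample and $h,\rho,\eta,\alpha$.

**Theorem 2.** *Under A5, the band $I^*$ is distribution-free for every $n$. If A6 also holds, then*
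$$W_p(I^*)\le C\Big(\delta_n+\Big(\int a_n^ph\Big)^{1/p}\Big), \tag{9}$$
*and, with the infimum taken over all distribution-free bands,*
$$\inf_IW_1(I)\asymp W_1(I^*)\asymp\gamma_n+\delta_n .$$

*Proof.* The function $f_*+b_*$ passes all tests with probability at least $1-\alpha$, which proves the coverage.

Fix $u\ge1$. By (1), $P_T\ge1/(n\delta_n^2)$, so $t_T\le C\sqrt u\,\delta_n$. If $t_T>1$, then $w\le2\sqrt{\rho\sup h}\le C\sqrt u\,\delta_n$ surely.

Otherwise, we use Lemma 3(a) on $T$, where $|f-f_*|\le2\sqrt\rho\,\delta_n$. Except with probability $3\cdot4^{-u}$, every pair $(f,b)$ that passes the tests satisfies
$$|b-b_*|\le t_T+2\sqrt\rho\,\delta_n\le1+2\sqrt\rho\,\delta_1 .$$
Lemma 3(b) then gives $|f-f_*|\le C\sqrt u\,(\delta_n+\sigma/\sqrt n)$. We always have $w\le2\sqrt{\rho h}$ as well. In both cases, therefore, $w\le C\sqrt u\,(\delta_n+a_n)$ everywhere with probability at least $1-6\cdot4^{-u}$. This proves (9).

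For the lower bound, Theorem 1 gives $W_1(I)\ge c\gamma_n$. By (1), (7) and (8), Lemma 4 applies to $g=g_{\delta_n}$ and $d=\delta_n$ with a constant $B$. Hence
$$W_1(I)\ge c\int\min\{\delta_n,\sqrt h\}\,h\ge c\,\frac{\delta_n}{\delta_1}\int\min\{\delta_1,\sqrt h\}\,h,$$
which is a constant multiple of $\delta_n$. □

Note that $n\delta_n^2\ge1/P_T\to\infty$. So, under A5 and A6, no distribution-free band has mean width $O(n^{-1/2})$. With symmetric noises, this rate is attained whenever $\int\sqrt{hL}<\infty$.

**Remark 1.** Theorems 1 and 2 together cover every known group in A2. If $\mathcal G$ contains only permutation matrices, it does not restrict $Q$, and Theorem 2 applies. Any other $G\in\mathcal G$ forces $Q$ to be symmetric, so Theorem 1 applies.

To see the latter, let $Q$ be nondegenerate. Comparing covariances shows that $G$ is orthogonal. If it is a signed permutation matrix, an entry $-1$ gives symmetry. If not, some column has two nonzero entries. Then one noise term occurs in two independent linear forms of the noises, so it is Gaussian by the Darmois-Skitovich theorem [14].

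## 4 The Best Input Distribution

We now ask which density gives the narrowest distribution-free bands. Degenerate cases must be excluded first. Suppose that $h(x)=H(|x|)$, where $H:[0,\infty)\to(0,\infty)$ is nonincreasing, and that $\mathcal F$ contains some $f\ne0$. On some line through the origin, $f$ restricts to a nonzero entire function $f_0$ of exponential type that is bounded on $\mathbb R$. Every such function satisfies $\int|\ln|f_0(u)||\,(1+u^2)^{-1}du<\infty$ [15, Chapter III]. As $f^2\le\rho h$, it follows that
$$u\mapsto H(0)/H(u)\quad\text{is a weight.} \tag{10}$$

Fix $p\in[1,\infty)$, and let $r\in(1/4,1/2)$ be the positive root of
$$4pr^2+(2-p)r=1 .$$
We define
$$s\doteq\frac1r-2=p(4r-1),\qquad\lambda\doteq\frac{pr}{1+pr},\qquad R_n\doteq n^{-r}(\ln n)^{\lambda r}.$$
Then $0<s<\min\{2,p\}$. For $0<t\le1$, put
$$\Psi(t)\doteq t^s\ln^{-\lambda}(e/t),\qquad\Phi(t)\doteq\Psi(t)/t^2,\qquad\Gamma(t)\doteq\mathbb P\big(\sqrt{h(x_1)}\le t\big).$$
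The function $\Psi$ is the critical size of the tail probability $\Gamma$. The exponents were chosen so that
$$R_n^2\,\Psi(R_n)\asymp1/n,\qquad\text{and}\qquad R_n\asymp t\,\Psi(t)^{1/p}\ \text{ whenever }\ n\asymp t^{-4}\ln(e/t). \tag{11}$$

**Theorem 3.** *Assume A6, and let $m\ge1$ and $1\le p<\infty$ be arbitrary.*

*(a) Suppose that either A5 holds, or $h$ is radially nonincreasing and $\mathcal F\ne\{0\}$. Then every sequence $I_n$ of distribution-free bands satisfies*
$$\limsup_{n\to\infty}\,W_p(I_n)/R_n>0 .$$

*(b) The density*
$$h(x)\propto\big[(e+|x|)^m\ln^\lambda(e+|x|)\big]^{-2/(2-s)} \tag{12}$$
*satisfies both conditions in (a), and for it $W_p(I^*)\le CR_n$ for all $n\ge2$.*

*Proof.* (a) Suppose that $W_p(I_n)=o(R_n)$. Then neither of the following can exist along a sequence $t\to0$, with fixed constants and a fixed weight:

- **(S)** sets $S$ that satisfy (3) and $|S|\ge c\,\Phi(t)$;
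- **(P)** functions $g\in\mathcal H$ with $0\le g\le\min\{t,C\sqrt h\}$ and $\int(t-g)^2h\le Ct^2\Psi(t)$.

Indeed, in case (S) we have $\ln|S|\ge c\ln(e/t)$, because $s<2$. Lemma 2 with $n=\lceil t^{-4}\ln(e/t)\rceil$ gives $W_p(I_n)\ge c\,t\,\Psi(t)^{1/p}$, which is of order $R_n$ by (11). In case (P), the Cauchy-Schwarz inequality gives $\int gh\ge t/2$ for small $t$. Choose $n$ with $R_n\asymp t$. By (11), Lemma 4 applies with $d=t$ and a constant $B$, so $W_p(I_n)\ge W_1(I_n)\ge cR_n$.

We will obtain a contradiction by showing that the absence of (S) produces (P).

*Moderately varying densities.* The absence of (S) gives $N_tt^2\le C\Psi(t)$ on all levels. Summing over the levels and using A5, we obtain, for small $t$,
$$\Gamma(t)\le C\Psi(t). \tag{13}$$
Since $\int(t-\sqrt h)_+^2h\le t^2\Gamma(t)$, the plateaus $g_t$ satisfy (P), by (7) and (8).

*Radial densities, step 1.* We show that (13) holds again. Let $t_k=\sqrt{H(2^k)}$ and $\phi_k=2^{km}/\Phi(t_k)$ for large $k$. Suppose that $\phi_k$ is unbounded. Then $\phi_k\ge\max\{1,\phi_{k-3}\}$ for infinitely many $k$. For these $k$, we have $\Phi(t_k)\le8^m\Phi(t_{k-3})$. As $t^{1-s/2}\Phi(t)$ is decreasing near zero, this implies $t_{k-3}\le Ct_k$.

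Take $S=\{z\in\mathbb Z^m:2^{k-2}\le|z|\le2^{k-1}\}$, so that $|S|\ge c\,\Phi(t_k)$. Let $z\in S$ and $u=|x-z|$. If $u\le2^{k-3}$, then $t_k^2\le h(x)\le Ct_k^2$. Otherwise, both $h(x)$ and $t_k^2$ lie in $[H(8u),H(0)]$. Thus (3) holds with $t=t_k$ and $M(u)=CH(0)/H(8u)$, which is a weight by (10). This would be (S), so $\phi_k$ is bounded.

Consequently, for small $t$, the set $\{\sqrt h>t\}$ has volume at most $C\Phi(t)$. Hence $\Gamma(t)-\Gamma(t/2)\le Ct^2\Phi(t/2)\le C\Psi(t)$, and summation gives (13).

*Step 2.* We claim that, for some $\epsilon\in(0,1/2]$, there are arbitrarily large $u$ with
$$\mathbb P(|x_1|\ge u)\le C\Psi(t),\qquad\text{where }t=\sqrt{H((1+2\epsilon)u)}. \tag{14}$$
If $\liminf_{u\to\infty}H(u)/H(2u)<\infty$, this follows from (13) with $\epsilon=1/2$.

Otherwise, $H$ decays faster than every power. Choose $\epsilon$ so that $2(1-\epsilon)/(1+2\epsilon)>s$. Since $\int h^\epsilon<\infty$, we have $\mathbb P(|x_1|\ge u)\le CH(u)^{1-\epsilon}$. Put $\Omega=\ln(1/H)$. By (10) and monotonicity, $\Omega(u)/u$ tends to zero, and it is eventually positive. So there are arbitrarily large $u$ with $\Omega((1+2\epsilon)u)\le(1+2\epsilon)\Omega(u)$. For these, $H(u)\le t^{2/(1+2\epsilon)}$, and (14) follows.

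*Step 3.* Apply Lemma 1 to the weight $v\mapsto H(0)/H(2v/\epsilon)$. The normalized bump satisfies $\int_{|x|\ge v}\bar K\le CH(2v/\epsilon)$. For $u$ and $t$ as in (14), let
$$g=t\,\mathbb 1_{B(0,(1+\epsilon)u)}*\bar K\in\mathcal H .$$
Clearly $0\le g\le t$, and $t\le\sqrt{h(x)}$ for $|x|\le(1+2\epsilon)u$. Every other $x$ is at distance at least $\epsilon|x|/2$ from the ball, so $g(x)\le CtH(|x|)\le C\sqrt{h(x)}$. For $|x|\le u$, we have $t-g(x)\le CtH(2u)\le Ct^3$. Therefore
$$\int(t-g)^2h\le Ct^6+t^2\,\mathbb P(|x_1|\ge u)\le Ct^2\Psi(t).$$
This is (P), and part (a) is proved.

(b) The density (12) is radially decreasing and satisfies A5 with a polynomial weight. By (7), $\mathcal F\neq\{0\}$. For small $t$, the set $\{\sqrt h>t\}$ is a ball of volume $\asymp\Phi(t)$, and integration outside it gives $\Gamma(t)\asymp\Psi(t)$. By (1), $1/n\ge(\delta_n/2)^2\,\Gamma(\delta_n/2)$, so (11) yields $\delta_n\le CR_n$.

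Put $\tau_n=((\ln n)/n)^{1/4}$. Summing over dyadic $t\le1$ and using $0<s<p$, we get
$$\int a_n^ph\le C\sum_{t\le\tau_n}\Psi(t)\,t^p+C\sum_{t>\tau_n}\Psi(t)\Big(\frac{\ln(e/t)}{nt^2}\Big)^{p/2}\le C\,\Psi(\tau_n)\,\tau_n^p .$$
By (11), the right side is at most $CR_n^p$, and (9) completes the proof. □

For the mean width, the best rate and a density attaining it are
$$R_n=n^{-r}(\ln n)^{1/2-r},\qquad h(x)\propto(e+|x|)^{-(1+r)m}\ln^{-r}(e+|x|),\qquad r=\frac{\sqrt{17}-1}{8}.$$
For the root-mean-square width $W_2$, the exponent is $r=1/\sqrt8$. Neither exponent depends on the dimension or the bandwidth.

## 5 Examples

The table lists the order of the optimal mean width for $m=1$ under A6. The entries follow from Theorems 1 and 2 by evaluating (1).

| Input density | Noises known to be symmetric | Distribution-free |
|---|---|---|
| Student, $\zeta<1$ degrees of freedom | $(\ln n/n)^{\frac{1+3\zeta}{4+4\zeta}}$ | $(\ln n/n)^{\frac{1+3\zeta}{4+4\zeta}}+n^{-\frac{1+\zeta}{2+4\zeta}}$ |
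| Cauchy | $n^{-1/2}(\ln n)^{3/2}$ | $n^{-1/3}$ |
| Student, $\zeta>1$ degrees of freedom | $n^{-1/2}$ | $n^{-\frac{1+\zeta}{2+4\zeta}}$ |
| $\propto\exp(-\lvert x\rvert^\zeta)$, $0<\zeta<1$ | $n^{-1/2}$ | $n^{-1/4}(\ln n)^{-\frac{1-\zeta}{4\zeta}}$ |

In the last three rows, replacing sign invariance by permutation invariance costs a power of $n$, even if the actual noise is Gaussian. Among Student distributions, the best distribution-free exponent is attained with $(\sqrt{17}-1)/8$ degrees of freedom.

The last row cannot be continued to $\zeta\ge1$, where (10) fails and $\mathcal F=\{0\}$. This obstruction was noted for Gaussian inputs in [5]. It also applies to the Laplace inputs used in the experiments of [1].

Two limitations remain. The constraints (6) are not convex, and we do not claim an efficient algorithm for $I^*$. Also, our width results do not cover noises that violate A6, such as the centered exponential law, although the coverage guarantee does.
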